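# GLOBAL COMPENSATION OF INPUT DELAYS CAN REQUIRE UNBOUNDED PROCESSOR SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract**

When computation is free, predictor feedback compensates every input delay in a forward complete, stabilizable nonlinear system. We show that this fails when the number of operations per unit time is bounded. Our controllers are deterministic programs with exact measurements, real arithmetic, unlimited memory and arbitrary precomputed constants. A word length limits the size of their numbers and the resolution of their comparisons. We construct a five-dimensional polynomial system with bounded input which can be globally stabilized at constant speed for delays up to $0.47$. For every delay of at least $1$, stabilization requires the product of the speed and the logarithm of the word length to reach the order $|x|^2$. This order is also sufficient. The example follows from a theorem on analytic systems with a chaotic subsystem that accelerates as the state grows. For these systems, a delayed game in which the chaos is replaced by a disturbance gives sufficient conditions for both behaviors.

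## 1. Introduction

Consider the control system

$$\dot x(t)=f(x(t),u(t-\tau)),\qquad u(t)\in U,\qquad f(0,0)=0. \tag{1.1}$$

If the delay-free system is forward complete and globally stabilizable, predictor feedback stabilizes (1.1) for every $\tau>0$ [11,14]. The predictor, however, must be computed while the plant moves.

Karafyllis and Krstic [12] proved that the explicit Euler scheme suffices when the nominal feedback is also locally exponentially stabilizing. Their number of Euler steps grows without bound with the state, and the steps take no time. They suggested that implicit schemes might be cheaper. Predictors of fixed complexity are available for globally Lipschitz systems [10] and for systems with a compact absorbing set [13]. Neural operators reduce the cost and give semiglobal practical stability [5,6]. The trade-off between accuracy and computing time is studied in [18]. In the converse direction, [20] shows that certain delayed control tasks require a forward model.

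These results leave open whether unbounded effort is a defect of particular schemes or is inherent in global delay compensation. We prove that it can be inherent, and we determine its order for a class of systems.

We regard a controller as a *program* (Definition 2.1). Let $s$ be the largest value of $|x|$ so far. A program has *speed* $\nu(s)$ if it executes at most $\nu(s)$ instructions per unit time. It has *word length* $B(s)$ if its numbers are bounded by $2^{B(s)}$ and its comparisons may confuse numbers that differ by at most $2^{-B(s)}$. It is *stabilizing* if all closed-loop runs satisfy the estimate of [12],

$$|x(t)|+\sup_{[t-\tau,t)}|u|\le e^{-\omega t}\,\Xi\Big(|x(0)|+\sup_{[-\tau,0)}|u|\Big),\qquad t\ge0, \tag{1.2}$$

where $\omega>0$, $\Xi$ is non-decreasing and $\Xi(r)=O(r)$ as $r\to0$.

**Theorem 1.1:** *Let $X(y)=(10(y_2-y_1),\ 28y_1-y_2-y_1y_3,\ y_1y_2-\frac83y_3)$ be the Lorenz vector field. There is a polynomial $h$ with $h(0)=0$ such that the system*

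$$\dot w=-w+h(y)+u(t-\tau),\qquad \dot\rho=(7w^2-1)\rho,\qquad \dot y=\rho^2X(y)-y,\qquad |u|\le2, \tag{1.3}$$

*is forward complete, has a $C^1$ feedback which is globally asymptotically and locally exponentially stabilizing for $\tau=0$, and has the following properties.*

*(i) For $0<\tau\le0.47$, there is a stabilizing program with constant speed and $B(s)=O(\ln s)$.*

*(ii) For $\tau\ge1$, there is $c>0$ such that every program with $\nu(s)\ln B(s)\le cs^2$ for all large $s$ has an unbounded run.*

*(iii) For every $\tau>0$, there is a stabilizing program with $\nu(s)\ln B(s)=O(s^2)$.*

After the substitution $u\mapsto2\tanh u$, the main theorem of [12] applies to (1.3) for every delay. For a processor of constant speed and polynomial word length, on the other hand, the delay margin lies between $0.47$ and $1$.

Part (ii) assumes nothing about the numerical method. It covers digital controllers built from a fixed number of Runge–Kutta steps or Newton iterations, or from a neural network of fixed size with ReLU or sigmoid activations. It also differs from a data-rate bound [15], which would constrain $\nu B$ rather than $\nu\ln B$. A word length $B=s^{10}$ carries far more information than prediction needs, and constant speed still fails.

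The mechanism applies to systems with state $x=(w,\rho,y)\in\mathbb R^l\times\mathbb R\times\mathbb R^n$ of the form

$$\dot w=G(w,v)+F(w)h(y),\qquad \dot\rho=g(w)\rho,\qquad \dot y=\rho^2X(y)+H(w,y,v), \tag{1.4}$$

where $v(t)=u(t-\tau)$. All maps are real analytic, $h$ may be vector valued, and $U$ is a compact cube centered at $0$. We associate with (1.4) the uncertain system

$$\dot w=G(w,v)+F(w)d. \tag{1.5}$$

A *saddle* is a hyperbolic periodic orbit of $X$ with exactly one multiplier, counted with multiplicity, outside the unit circle. We make three assumptions.

**(H1)** *There are compact sets $K,Y$ such that $K\times\mathbb R\times Y$ is positively invariant for (1.4), and $K$ is positively invariant for (1.5) with $v\in U$, $d\in\operatorname{conv}h(Y)$. For every $R$ there is $R'$ such that all solutions of (1.4) with $|(w,y)(0)|\le R$ satisfy $|(w,y)(t)|\le R'$ for $t\ge0$ and $(w,y)(t)\in K\times Y$ for $t\ge R'$.*

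**(H2)** *For $\tau=0$, some $C^1$ feedback $k$, with $k(0)=0$ and values in the interior of $U$, makes the origin globally asymptotically and locally exponentially stable.*

**(H3)** *There is a non-empty family $\mathcal G$ of saddles in the interior of $Y$ such that, for all $\Gamma,\Gamma'\in\mathcal G$, the manifolds $W^u(\Gamma)\setminus\Gamma$ and $W^s(\Gamma')$ have a transversal intersection.*

Assumption (H1) implies forward completeness. The periodic orbits of a horseshoe with one expanding direction have the intersections required in (H3).

Let $D_-$ be the closed convex hull of the time averages of $h$ on the orbits in $\mathcal G$. Let $D_+\supseteq D_-$ be the set of averages of $h$ with respect to $X$-invariant probability measures on $Y$.

A *$\tau$-delayed strategy* on $[0,T]$ (cf. [9]) is a map $\alpha$ from measurable disturbances $d$ to measurable $U$-valued inputs such that, for each $t\ge0$, the restriction of $\alpha(d)$ to $[0,t+\tau]$ depends only on the restriction of $d$ to $[0,t]$. With $w$ solving (1.5) for $v=\alpha(d)$, define

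$$V_-(T)=\inf_{w(0)\in K}\ \inf_\alpha\ \sup_{d(\cdot)\in D_-}\int_0^Tg(w)\,dt,\qquad
V_+(T)=\sup_{w(0)\in K}\ \inf_{\alpha=0\text{ on }[0,\tau]}\ \sup_{d(\cdot)\in D_+}\int_0^Tg(w)\,dt.$$

We say that $(\mathrm R_\tau)$ holds if $V_+(T)<0$ for some $T$, and that $(\mathrm N_\tau)$ holds if $V_-(T)>0$ for some $T$. In the first case a robust controller can make $|\rho|$ decrease. In the second case none can.

**Theorem 1.2:** *Consider (1.4) under (H1)–(H3), with $\tau>0$.*

*(a) If $(\mathrm R_\tau)$ holds, there is a stabilizing program with constant speed and $B(s)=O(\ln s)$.*

*(b) If $(\mathrm N_\tau)$ holds, there is $c>0$ such that every program satisfying*

$$\nu(s)\ln B(s)\le cs^2\quad\text{for all large }s \tag{1.6}$$

*has a run along which $|x(t)|$ grows exponentially.*

*(c) If $(\mathrm R_0)$ holds, there is a stabilizing program with $B(s)=O(s^2)$ and $\nu(s)=O(s^2/\ln s)$, which uses precomputed tables. If (1.4) is moreover polynomial, there is also one with finite code and finitely many constants, with $B(s)=O(s^2)$ and $\nu(s)=O(s^6)$.*

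Under two further conditions, the sign of a single number decides between (a) and (b).

**Corollary 1.3:** *Assume (H1)–(H3) and $D_-=D_+$. Assume also that any two solutions of (1.5) in $K$ with the same inputs approach each other exponentially, with uniform constants. Then $V_+(T)/T$ and $V_-(T)/T$ have a common limit $\gamma(\tau)$ as $T\to\infty$, and $\gamma$ is non-decreasing. For $\tau>0$, the conclusion of (a) holds if $\gamma(\tau)<0$, and that of (b) holds if $\gamma(\tau)>0$.*

In this sense, a slow processor has to treat known deterministic dynamics as an adversarial disturbance.

Several ideas in the proofs have earlier sources. Computation trees and lower bounds by counting sign changes are familiar from [4], and inexact comparisons from [7]. The repeated reparametrization of curves is in the spirit of Yomdin [21]. Lemma 2.2 is a holomorphic form of the inclination lemma [16]. Averaging by invariant measures follows [2], and Taylor methods of variable order are analyzed in [17]. The main new step is to make the instructions of an arbitrary program regular along a shrinking family of solutions, before their results reach the plant, while the same family is being steered.

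Section 2 defines programs and states three lemmas. Section 3 proves Theorem 1.2(b). Section 4 proves the remaining statements, and Section 5 discusses their limits. The lemmas of Section 2 are proved in the Appendix.

*Notation.*

* $\varphi_\sigma$ is the flow of $X$. Letting $\rho(0)\to\infty$ in (H1) shows that $Y$ is positively invariant under this flow.
* $\mathbb D$ is the open unit disc in $\mathbb C$. For a map $a$ on $\mathbb D$, we write $\|a\|=\sup|a|$ and $\operatorname{osc}a=\sup|a(\theta)-a(\theta')|$.
* Given $\Delta>0$, the intervals $I_j=[j\Delta,(j+1)\Delta)$ are called *rounds*.
* $C$ denotes positive constants which may change from line to line.

## 2. Programs and Holomorphic Families of Solutions

**Definition 2.1:** Let $\nu\ge1$ and $B\ge2$ be non-decreasing functions. A *program* is a rooted tree, possibly infinite. Each node carries an instruction and an execution time, and times are non-decreasing along each path. Results are kept in an unlimited supply of real registers. Put $s(t)=\max_{[0,t]}|x|$. The following instructions are available at time $t$, with $B=B(s(t))$.

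* **(I1)** Store $x(t)$, or store a real constant.
* **(I2)** Given registers $a,b$, store $a\pm b$, $ab$, $\exp a$, $1/a$ (for $|a|\ge2^{-B}$), or $\ln a$ (for $a\ge2^{-B}$).
* **(I3)** Store $\Phi(a)$, where $a$ is a vector of at most $B$ registers and $|a|\le B$. The function $\Phi$ is attached to the node and is real for real arguments. It must be holomorphic and bounded by $B$ in the complex ball of radius $1/B$ about $a$.
* **(I4)** Compare a register with at most $B$ constants, and pass to the successor selected by the answers. Either answer may be returned when two compared numbers differ by at most $2^{-B}$. Only these nodes branch.
* **(I5)** Apply $u(t')=\Phi(t',a)$ until the next instruction of this kind. Here $\Phi$ is measurable in $t'$, and $a$ and each $\Phi(t',\cdot)$ are as in (I3). From time $0$ until the first such instruction, $u=0$.

A *run* is an execution in closed loop with (1.1), from any initial state and measurable $U$-valued input history, with any admissible answers in (I4). The program has speed $\nu$ and word length $B$ if, in every run, the restrictions above are respected, $u$ takes values in $U$, all stored or compared numbers have modulus at most $2^B$, and at most $\nu(s(t))$ instructions are executed in $[t-1,t]$.

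The model favors the controller. Instruction (I3) allows a well-conditioned analytic implicit equation to be solved exactly at unit cost. Instruction (I5) allows arbitrary stored waveforms. Arithmetic is exact, so a lower bound also applies to algorithms required to work for all small rounding errors.

A *disc* is a bounded holomorphic map on $\mathbb D$ which is real on $(-1,1)$. A *zoom* is a map $\ell(\theta)=\theta_0+r\theta$, with $\theta_0,r$ real and $0<|r|\le1/8$, which sends $\overline{\mathbb D}$ into $\frac12\mathbb D$. Cauchy's estimate gives

$$\operatorname{osc}(a\circ\ell)\le\tfrac12\operatorname{osc}a. \tag{2.1}$$

The first lemma shows that a disc near one saddle can be sent to any saddle in two different ways, with nearly the same average of $h$.

**Lemma 2.2:** *Let $\Gamma_1,\dots,\Gamma_J\in\mathcal G$ have averages $d_1,\dots,d_J$ of $h$. Let $\kappa>0$, and let $\Omega$ be a complex neighborhood of $Y$ on which $X$ and $h$ are holomorphic. There exist discs $\Lambda_1,\dots,\Lambda_J$ in $\Omega$ with $\Lambda_i((-1,1))\subset Y$, constants $\eta,S_0>0$ and a compact set $\Omega_0\subset\Omega$ with the following property.*

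*For all $i,j$ and every disc $y$ with $\|y-\Lambda_i\|\le\eta$, there are two zooms with disjoint images. For each of them, say $\ell$, there is $S\in[1,S_0]$ such that $y_\sigma=\varphi_\sigma\circ y\circ\ell$ takes values in $\Omega_0$ for $0\le\sigma\le S$, and*

$$\|y_S-\Lambda_j\|\le\frac\eta2,\qquad \Big\|\frac1S\int_0^Sh(y_\sigma)\,d\sigma-d_j\Big\|\le\kappa. \tag{2.2}$$

A *binary tree of zooms* has two zooms with disjoint images at every internal vertex. Composition along its paths gives $2^m$ disjoint subdiscs of $\mathbb D$ at depth $m$. The next lemma explains why the word length enters only through its logarithm.

**Lemma 2.3:** *There is an absolute constant $C_0$ with the following property. Let $a_1,\dots,a_N$ be scalar holomorphic functions on $\mathbb D$, bounded by $M$. Let $0<\delta\le M/e$ and $2^m\ge C_0N\ln(M/\delta)$. Then every binary tree of zooms of depth $2m$ has a leaf on which each $a_i$ satisfies one of the following:*

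$$|a_i|\le\delta,\qquad\text{or}\qquad a_i\text{ has no zero and }\operatorname{osc}(\log a_i)\le\tfrac14. \tag{2.3}$$

**Lemma 2.4:** *Let $w,\bar w$ be solutions of (1.5) in $K$ on $[0,T]$, with inputs $(v,d)$ and $(\bar v,\bar d)$ in $U\times\operatorname{conv}h(Y)$. Then*

$$\sup|w-\bar w|\le C\Big(|w(0)-\bar w(0)|+\|v-\bar v\|_{L^1}+\sup_t\Big|\int_0^tF(w)(d-\bar d)\Big|\Big).$$

*Moreover, $\sup_t|\int_0^tF(w)b|\le C\sup_t|\int_0^tb|$ for every integrable $b$. The constants depend only on the plant and on $T$.*

The first equation of (1.4) is (1.5) with $d=h(y)$, so Lemma 2.4 also applies to the plant.

## 3. Proof of the Lower Bound

We prove Theorem 1.2(b) in four steps.

**First Step: Families of runs**

Fix $T$ with $V:=V_-(T)>0$. Let $\kappa\in(0,1)$ be small. Its value is specified in the fourth step and depends only on the plant, $T$ and $V$. Choose $\Gamma_1,\dots,\Gamma_J\in\mathcal G$ so that every point of $D_-$ is within $\kappa$ of $\operatorname{conv}\{d_1,\dots,d_J\}$.

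Choose $r>0$ so that the maps in (1.4) extend holomorphically, with bounded values and derivatives, to all complex $w,y,v$ within $r$ of $K,Y,U$. Apply Lemma 2.2 with $\Omega$ the $r$-neighborhood of $Y$. Fix $\Delta\le\min(\kappa,\tau/3)$ with $T/\Delta$ an integer.

We will choose a small $\varepsilon\le\kappa$, then $c$, and finally a large $\rho_0$. Only $\rho_0$ will depend on the program.

Take $u=0$ on $[-\tau,0)$, fix $w(0)\in K$, and put

$$\rho(0)=\rho_0,\qquad y(0)=\Lambda_1(\theta),\qquad\theta\in\mathbb D.$$

Write $q=\ln\rho$. We will repeatedly restrict the parameter by zooms, always denoting the current parameter by $\theta\in\mathbb D$.

At each stage we have a time $t$ and an initial segment of a path in the program. Its instructions are called *settled*. We maintain three properties.

**(F1)** For every real $\theta$, the settled instructions and their chosen answers begin a run, and they determine its state on $[0,t]$.

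**(F2)** For every $t'\le t$, the state $(w,q,y)(t',\cdot)$ extends to a disc, with $y$ in $\Omega$ and $\operatorname{osc}(w,q)(t',\cdot)\le\varepsilon$. Moreover, $\|y(t,\cdot)-\Lambda_i\|\le\eta$ for some $i$.

**(F3)** Each settled register $a$ extends to a disc with $\|a\|\le1+2\inf|a|$. Each settled output $u(t',\cdot)$ extends to a disc of oscillation at most $\varepsilon$.

These properties hold initially. For real $\theta$, the pair $(w,y)$ stays in $K\times Y$ by (H1).

A *move with target $j$* is defined as follows. Choose one of the two pairs $(\ell,S)$ that Lemma 2.2 gives for $y(t,\cdot)$ and $j$. Set $q_*=q(t,0)$, restrict the family by $\ell$, and advance time by $Se^{-2q_*}$. We make a move only when the input acting during it has been settled.

Moves preserve (F1)–(F3) if $\varepsilon$ is small and $q_*$ is large. Indeed, in the time variable $\sigma=e^{2q_*}(t'-t)\in[0,S_0]$, the complex equations are

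$$\frac{d(w,q)}{d\sigma}=O(e^{-2q_*}),\qquad
\frac{dy}{d\sigma}=e^{2(q-q_*)}X(y)+e^{-2q_*}H=X(y)+O(\varepsilon+e^{-2q_*}).$$

The input is holomorphic in $\theta$ and lies within $\varepsilon$ of $U$. Compare $y$ with the trajectories in the compact set $\Omega_0$. By Gronwall's inequality, the solution exists, is holomorphic in $\theta$, and has $y$ within $C(\varepsilon+e^{-2q_*})$ of $y_\sigma$. Hence the final disc is within $\eta$ of $\Lambda_j$. By (2.1), the oscillation of $(w,q)$ is at most $\varepsilon/2+Ce^{-2q_*}\le\varepsilon$. The other properties pass to subdiscs. We also obtain:

$$\text{the average of }h(y)\text{ over a move with target }j\text{ is within }2\kappa\text{ of }d_j. \tag{3.1}$$

Fix such an $\varepsilon$. Whatever its target, each move leaves a binary choice. We use these choices to settle instructions.

**Second Step: Settling an instruction**

**Claim:** *Suppose that the next instruction has execution time at most $t$, and that its word length is at most $B$ for all real $\theta$. Suppose that targets are prescribed as a function of time and that the inputs needed for the next $C_1\ln B$ moves are settled. Then the instruction can be settled within $C_1\ln B$ moves. The constant $C_1$ does not depend on the program.*

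*Proof.* For real $\theta$ the instruction belongs to a run, so it obeys the restrictions of Definition 2.1. By (F3), every settled register satisfies $\|a\|\le2^{B+2}$.

The possible future moves form a binary tree of zooms. We use Lemma 2.3 with $\delta=2^{-B-1}$, $M=e^{CB}$ and $N\le CB$. Each application costs $O(\ln B)$ moves. Both alternatives in (2.3) imply the inequality in (F3).

*Measurements, constants, sums and products.* By (F2) and (F3), the results are discs bounded by $e^{CB}$. Apply Lemma 2.3 to them.

*Reciprocals and logarithms.* Apply the lemma to the operand. The first alternative is impossible, since the operand has modulus at least $2^{-B}$ for real $\theta$. The second gives a holomorphic result satisfying (F3).

*Exponentials.* Apply the lemma to the operand $a$. Either $|a|\le1$, or $a(\theta)=a(0)e^{\zeta(\theta)}$ with $|\zeta|\le1/4$. In the second case, $a(0)<0$ implies $\operatorname{Re}a<0$. If $a(0)>0$, then $e^{a(0)}\le2^B$ implies $|a|\le B$. Thus $|\exp a|\le e^B$ in every case. Apply the lemma again, now to $\exp a$.

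*Comparisons.* Apply the lemma simultaneously to the differences between the register and the constants. If a difference is bounded by $\delta$, both answers are admissible for all real $\theta$, and we choose one. Otherwise it has constant sign on $(-1,1)$, and we choose the correct answer. The successor node is then the same for all real $\theta$.

*Instructions (I3) and (I5).* By (F3), the operand vector satisfies $\|a\|\le3B$. By (2.1), after $O(\ln(B/\varepsilon))$ arbitrary moves we have $\operatorname{osc}a\le\varepsilon/(4B^2)$. The Schwarz lemma in the ball of radius $1/B$ about the new value $a(0)$ gives $\operatorname{osc}\Phi(a)\le\varepsilon$. This proves (F3) for both instructions. ◁

**Third Step: The schedule**

We settle the instructions of round $I_{j-1}$, in order, using moves contained in $I_j$. The remaining moves of the round use an arbitrary fixed choice of zoom.

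For large $\rho$, each move is shorter than $\Delta$. A move starting in $I_j$ therefore uses $u$ only at times before $(j+2)\Delta-\tau\le(j-1)\Delta$. These outputs have already been settled. The delay is what makes this schedule possible.

We must check that a round contains enough moves. We proceed by induction over the *epochs* $[iT,(i+1)T)$. Suppose that all moves starting before $iT$ have been made, and that

$$\rho(0,\theta)\le\rho(T,\theta)\le\dots\le\rho(iT,\theta)$$

for every remaining real $\theta$. The fourth step will extend this chain. Put $\rho_i=\rho(iT,0)\ge\rho_0$.

Since $g$ is bounded on $K$ and $\operatorname{osc}q\le\varepsilon$, every real continuation through the epoch satisfies

$$\rho(t)\ge\rho_i/C,\qquad s(t)\le C\rho_i .$$

Each move consequently lasts at most $C\rho_i^{-2}$. Whatever choices are made, each round contains at least $c_1\rho_i^2$ moves, where $c_1>0$ is independent of the program and of $i$.

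The preceding round has at most $\nu(C\rho_i)$ instructions. By the Claim and (1.6), they require at most

$$C_1\nu(C\rho_i)\ln B(C\rho_i)\le cC_1C^2\rho_i^2$$

moves. Choose $c<c_1/(C_1C^2)$. The schedule is then feasible for large $\rho_0$ and for every choice of targets.

**Fourth Step: The program induces a delayed strategy**

Shift time so that the current epoch is $[0,T)$. Let $w_0\in K$ be the value of $w$ at time $0$ and at the current center $\theta=0$.

For each measurable $d:[0,T]\to D_-$, prescribe targets as follows. In $I_0$ and $I_1$, use target $1$. For $j\ge2$, choose convex weights $b_1,\dots,b_J$ such that $\sum b_id_i$ is within $\kappa$ of the average of $d$ over $I_{j-2}$. Divide $I_j$ into consecutive intervals of lengths $b_i\Delta$. Moves starting in the $i$-th interval receive target $i$. Carry out the construction, making every choice by a fixed rule.

Define

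$$\alpha(d)(t)=u(t-\tau,\theta),$$

where $\theta$ is the center of the parameter disc at the moment when the round containing $t-\tau$ has been settled. On the initial input history this value is zero.

If $t-\tau\in I_j$, that round is settled during $I_{j+1}$. The targets up to the end of $I_{j+1}$ depend on $d$ only before time $j\Delta\le t-\tau$. Hence $\alpha$ is a $\tau$-delayed strategy.

By the definition of $V$, there is a disturbance $d$ for which the solution $\bar w$ of (1.5), with initial state $w_0$ and input $\alpha(d)$, satisfies

$$\int_0^Tg(\bar w)\,dt\ge\tfrac34V .$$

Keep the construction corresponding to this $d$. For every real $\theta$ remaining at the end of the epoch, (F2) and (F3) give

$$|w(0,\theta)-w_0|\le\varepsilon,\qquad |v(t,\theta)-\alpha(d)(t)|\le\varepsilon.$$

The prescribed target changes at most $JT/\Delta$ times. Estimate (3.1) and the choice of the weights therefore give

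$$\sup_{t\le T}\Big|\int_0^t(h(y)-d)\Big|\le3\kappa T+C\Delta+C\Big(\frac{JT}\Delta+2\Big)S_0\rho_0^{-2}.$$

The second term accounts for the lag of two rounds and for an incomplete round. The third accounts for incomplete moves and moves overlapping a change of target. Here $C$ depends only on the plant and $T$. For large $\rho_0$, the entire bound is at most $C\kappa$.

Lemma 2.4 yields $\sup|w-\bar w|\le C\kappa$. We specify $\kappa$ so small that this implies

$$q(T,\theta)-q(0,\theta)=\int_0^Tg(w)\,dt\ge V/2.$$

This completes the induction.

In the original parameter, the closures of the successive discs are nested and shrink to a real point. By (F1), this point and the chosen answers define a run on $[0,\infty)$. It satisfies $\rho(iT)\ge\rho_0e^{iV/2}$ for all $i$. Since $g$ is bounded on $K$, $\rho(t)$ grows exponentially. ◁

## 4. Stabilizing Programs and the Lorenz Example

The programs of this section use piecewise constant inputs. We first show that constant speed suffices on bounded sets.

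**Lemma 4.1:** *Let (1.1) be forward complete, with $f$ of class $C^1$ and $U$ a compact cube, and assume (H2). For all $\tau,R>0$ there is a program, acting from time $1$ on, which for $|x(0)|\le R$ needs only constant speed and word length and guarantees*

$$|x(t)|+\sup_{[t-\tau,t)}|u|\le Ce^{-\omega t}\Big(|x(0)|+\sup_{[-\tau,1)}|u|\Big).$$

**Proof:** Let $P=\tau+1$, and let $z(t;p)$ solve $\dot z=f(z,k(z))$, $z(0)=p$. Let $\Pi(x,p)$ be the state of the delay-free plant at time $P$, starting from $x$, under the input $k(z(\cdot;p))$. The map $\Pi$ is $C^1$, and $\Pi(p,p)=z(P;p)$.

Consider first an ideal controller. Put $p_0=0$ and, for $j\ge1$, $p_j=\Pi(x(jP),p_{j-1})$. Apply

$$u(jP+1+t)=k(z(t;p_j)),\qquad 0\le t<P.$$

The pair $\xi_j=(x(jP),p_{j-1})$ evolves by the map $\mathcal S=(\Pi,\Pi)$. Reachable sets are bounded [1], so $\xi_1$ lies in a fixed ball about the origin. Gronwall's inequality gives $|\xi_1|\le C(|x(0)|+\sup_{[-\tau,1)}|u|)$. By (H2), some iterate satisfies $|\mathcal S^N(\xi)|\le|\xi|/4$ on that ball.

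On a sufficiently large ball, approximate $\Pi$ in $C^1$ by a polynomial vanishing at $0$. Approximate $k(z(t;p))$ in the same way by a polynomial in $p$ whose coefficients are step functions of $t$. For any $\epsilon>0$, the errors can be made at most $\epsilon|\xi|$ and $\epsilon|p|$. For small $\epsilon$, the inputs remain in $U$.

The resulting map satisfies $|\hat{\mathcal S}(\xi)-\mathcal S(\xi)|\le C\epsilon|\xi|$. Hence $|\hat{\mathcal S}^N(\xi)|\le|\xi|/2$ on the original ball when $\epsilon$ is small. Gronwall's inequality supplies the estimate between samples. Each period requires a fixed number of operations on bounded numbers. ◁

Next we turn a robust strategy into a finite table.

**Lemma 4.2:** *Assume (H1), (H3) and $V_+(T)<0$ for some $\tau\ge0$. There exist $\Delta,\beta,\bar\rho>0$ with $T/\Delta$ an integer, a finite $\Delta^2$-dense set $K_0\subset K$, and a finite table with the following properties.*

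*For $0\le j<T/\Delta$, the table assigns to $\hat w_0,\dots,\hat w_{j-1}\in K_0$ a step function $u:I_j\to U$, which vanishes for $t\ge T-\tau$. Suppose that*

$$(w,y)(0)\in K\times Y,\qquad|\rho(0)|\ge\bar\rho,\qquad u=0\text{ on }[-\tau,0),\qquad|\hat w_j-w(j\Delta)|\le3\Delta^2\text{ for all }j.$$

*Then the solution of (1.4) satisfies $|\rho(T)|\le e^{-\beta}|\rho(0)|$.*

**Proof:** Choose $\beta$ with $V_+(T)<-2\beta<0$. For each point of $K_0$, fix a strategy which vanishes on $[0,\tau]$ and guarantees $\int_0^Tg\le-2\beta$.

For fixed $\Delta$ and large $\bar\rho$, the average of $h(y)$ on each round is within $\Delta$ of $D_+$. To see this, note that every $C^1$ function $\chi$ satisfies

$$\frac d{dt}\big(\rho^{-2}\chi(y)\big)=\nabla\chi\cdot X+\rho^{-2}(\nabla\chi\cdot H-2g\chi).$$

Thus any weak limit $\mu$ of the occupation measures of $y$ on a round, as $|\rho(0)|\to\infty$, satisfies $\int\nabla\chi\cdot X\,d\mu=0$. Applying this to $\chi\circ\varphi_\sigma$ shows that $\mu$ is invariant. The assertion follows by weak compactness.

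Let $\hat d_j\in D_+$ minimize the norm of

$$\hat w_{j+1}-\hat w_j-\int_{I_j}G(\hat w_j,v)\,dt-\Delta F(\hat w_j)d .$$

Uniformly in $d\in D_+$, this vector equals $\int_{I_j}F(w)(h(y)-d)\,dt+O(\Delta^2)$. Its minimal norm is therefore $O(\Delta^2)$, and

$$\int_{I_j}F(w)(h(y)-\hat d_j)\,dt=O(\Delta^2). \tag{4.1}$$

Set $\bar d=\hat d_j$ on $I_{j+2}$, and give $\bar d$ a fixed value in $D_+$ on $I_0\cup I_1$. Let $\alpha$ be the strategy belonging to $\hat w_0$. Put $u=0$ on $I_0$ and for $t\ge T-\tau$. On the remaining part of each round, let $u$ be a $U$-valued step function within $\Delta^2$, in $L^1$, of $\alpha(\bar d)(\cdot+\tau)$.

Since $\alpha$ is $\tau$-delayed, this defines $u$ on $I_j$ recursively from $\hat w_0,\dots,\hat w_{j-1}$. There are finitely many such lists.

Let $\bar w$ solve (1.5) from $\hat w_0$ with inputs $(\alpha(\bar d),\bar d)$. Shifting a bounded signal by $2\Delta$ changes its primitive by $O(\Delta)$. Hence (4.1) and both parts of Lemma 2.4 give $\sup|w-\bar w|=O(\Delta)$. For small $\Delta$, we conclude that $\int_0^Tg(w)\,dt\le-\beta$. ◁

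**Proof of Theorem 1.2(a):** Put $P=T$ and $g_0=\max_K|g|$. Let $R$ bound $|x|$ on the set where $(w,y)\in K\times Y$ and $|\rho|\le\bar\rho e^{g_0P}$.

At each time $jP$, compare $|x|^2$ with $(R+1)^2$. If it is reported smaller, switch permanently to the program of Lemma 4.1 for radius $R+2$. Otherwise use the table of Lemma 4.2 for one period. The points $\hat w_j$ are found with a bounded number of comparisons. If $w\notin K$, any choice is allowed. The speed is constant, and $B(s)=C\ln(2+s)$ suffices.

By (H1), after a time bounded in terms of $|x(0)|$, the pair $(w,y)$ lies in $K\times Y$ and the initial input history has left the delay line. From then on, every period before the switch reduces $|\rho|$ by a factor $e^{-\beta}$. Thus the switching time, and the state up to that time, are bounded by non-decreasing functions of $|x(0)|$. If $|x(0)|\le R$, the switch occurs at time $0$, and $u=0$ on $[0,1)$. Lemma 4.1 now gives (1.2). ◁

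**Proof of Theorem 1.2(c):** Take the table of Lemma 4.2 for delay zero. Let $P\ge\tau+1$ be a multiple of its horizon, and use the same switching rule as above.

At time $jP$, with $j\ge1$, the input $v$ on $[jP,(j+1)P)$ has already been decided. During $[jP,jP+1]$, we compute $v$ on the following period. This is early enough, because $(j+1)P-\tau\ge jP+1$. We output zero until the first computed input is due. We also choose zero whenever the sample of $(w,y)$ is reported outside a fixed ball containing a neighborhood of $K\times Y$.

Otherwise, simulate the plant from $x(jP)$ for two periods. In the first, use the known input. In the second, use the table repeatedly, feeding it points of $K_0$ nearest to the simulated $w$, up to the comparison tolerance. Send the resulting inputs to the plant.

Suppose that $(w,y)(jP)\in K\times Y$ and that the simulation error in $w$ is at most $\Delta^2/2$. Then the actual solution satisfies the measurement condition of Lemma 4.2, and the proof of (a) gives (1.2). It remains to count the cost of this accuracy.

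Put $L=1+\rho(jP)^2$ and use the variables $(w,\rho/\sqrt L,y)$. By (H1), the relevant trajectories remain in a fixed bounded set. Near this set, the vector field and its first derivatives are $O(L)$. Errors are therefore amplified by at most $e^{CL}$ over two periods.

*Tables.* Determine $L$ within a bounded factor by $O(\ln(2+s))$ comparisons. Then locate $x(jP)$ in a cell of diameter $e^{-C'L}$, with $C'$ large. If each comparison uses about $L$ constants, this takes $O(L/\ln(1+L))$ instructions. A word length $C''(1+s^2)$ resolves the cells. The simulation from a point of each cell is precomputed in the tree. Hence $\nu(s)=O(s^2/\ln s)$.

*Polynomial systems.* For constant input, solutions extend holomorphically and boundedly to a complex time disc of radius $1/(CL)$. Let $N$ be an integer comparable to a sufficiently large multiple of $L$, found by counting. Use Taylor polynomials of degree $N$ on $O(N)$ steps of length at most $1/N$, aligned with the input switches.

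By Cauchy's estimate, the local error is at most $C2^{-N}$. The global error $CNe^{CL}2^{-N}$ is therefore small enough. Computing the coefficients by polynomial convolution costs $O(N^2)$ operations per step. When time is measured in units of the step, all numbers involved are polynomially bounded in $L$. The total cost is $O(N^3)=O(s^6)$. ◁

**Proof of Corollary 1.3:** Strategies which vanish on their first $\tau$ time units can be concatenated, with the second one selected by the state at the junction. Thus $V_+$ is subadditive. Since $|V_+(T)|\le g_0T$, the limit of $V_+(T)/T$ exists.

Take an initial state and a strategy that are nearly optimal for $V_-(T)$. Replace the strategy by zero on $[0,\tau]$, and use it from any initial state in $K$. Exponential convergence of solutions changes the payoff by at most a constant independent of $T$. Hence $V_-\le V_+\le V_-+C$, and the limits coincide.

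The value $V_-$ is non-decreasing in $\tau$, and so is $\gamma$. Finally, $\gamma(\tau)<0$ implies $(\mathrm R_\tau)$, and $\gamma(\tau)>0$ implies $(\mathrm N_\tau)$. ◁

**Proof of Theorem 1.1:** The Lorenz field has a geometric Lorenz attractor [19], and such an attractor is a non-trivial homoclinic class [3]. In particular, it contains a saddle with a transversal homoclinic orbit. The Birkhoff–Smale theorem then gives two distinct saddles $\Gamma_1,\Gamma_2$ with all the intersections required in (H3).

For $\zeta=y-(0,0,38)$, we have

$$\zeta\cdot X=-10\zeta_1^2-\zeta_2^2-\tfrac83\zeta_3^2-\tfrac{304}3\zeta_3\le1541-|\zeta|^2,\qquad
-\zeta\cdot y\le-|\zeta|(|\zeta|-38).$$

Thus $Y=\{|\zeta|\le40\}$ is positively invariant and absorbing, uniformly in $\rho$. Its interior contains the origin and both saddles.

By the Weierstrass theorem, there is a polynomial $h$ such that

$$h(0)=0,\qquad|h|\le1\text{ on }Y,\qquad h\ge0.95\text{ on }\Gamma_1,\qquad h\le-0.95\text{ on }\Gamma_2.$$

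Then (H1) holds with $K=[-4,4]$, and $[-0.95,0.95]\subseteq D_-\subseteq D_+\subseteq[-1,1]$.

Let $k=-\operatorname{sat}(h(y))$, where $\operatorname{sat}:\mathbb R\to(-2,2)$ is $C^1$ and equals the identity on $[-1,1]$. The delay-free closed loop has linearization $-I$. Each of its solutions eventually satisfies $\dot w=-w$, so $w$, then $\rho$, and then $y$ tend to zero. This proves (H2).

For the game, put $v=0$ on $[0,\tau]$ and $v(t)=-e^{-\tau}d(t-\tau)$ afterwards. Then

$$w(t)=e^{-t}w(0)+\int_{\max(0,t-\tau)}^te^{-(t-t')}d(t')\,dt',$$

so $|w(t)|\le4e^{-t}+1-e^{-\tau}$. For $0\le\tau\le0.47$, we have $7(1-e^{-\tau})^2<1$. Therefore $(\mathrm R_\tau)$ holds.

For $\tau\ge1$, the input on $[0,1]$ is independent of $d$. The solutions for $d\equiv0.95$ and $d\equiv-0.95$ differ by $1.9(1-e^{-t})$. Averaging their payoffs gives

$$V_-(1)\ge7(0.95)^2\int_0^1(1-e^{-t})^2\,dt-1>7(0.95)^2(0.168)-1>0.$$

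Hence $(\mathrm N_\tau)$ holds. All three assertions follow from Theorem 1.2. ◁

**Example 4.3:** By Cartan's theorem [8], a compact real analytic submanifold of $\mathbb R^3$ is the zero set of a real analytic function on $\mathbb R^3$. Choose analytic functions $\chi_i\ge0$ vanishing exactly on $\Gamma_i$, with $\chi_i(0)=1$, and put

$$h=\frac{\chi_2-\chi_1}{\chi_2+\chi_1}$$

in (1.3). Then $D_-=D_+=[-1,1]$, and Corollary 1.3 applies. Here $(\gamma(\tau)+1)/7$ is the best guaranteed long-run mean of $w^2$ for $\dot w=-w+d+u(t-\tau)$, with $|d|\le1$ and $|u|\le2$. Whenever $\gamma(\tau)\ne0$, this scalar robust control problem decides whether the nonlinear plant can be stabilized with constant speed and polynomial word length.

## 5. Concluding Remarks

Forward completeness and delay-free stabilizability do not guarantee that a delay can be compensated globally at bounded speed. For systems (1.4) satisfying (H1)–(H3), $(\mathrm R_0)$ and $(\mathrm N_\tau)$, the optimal order of $\nu\ln B$ is $s^2$. By Lemma 4.1, the obstruction disappears on bounded sets of initial conditions.

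The lower bound is a worst-case statement about deterministic programs. The diverging initial states may form a set of measure zero. The model does not provide a free analog copy of the plant, such as the intersample integrator of [12], nor exact extraction of the low-order digits of a word. The polynomial $h$ in Theorem 1.1 is obtained by approximation and is not given explicitly.

The optimal order is attained with precomputed tables. For finite programs and polynomial word length, the best speed remains undetermined between $s^2/\ln s$ and $s^6$. The case $\gamma(\tau)=0$, and horseshoes with several expanding directions, also remain open.

## References

[1] D. Angeli and E. D. Sontag, "Forward completeness, unboundedness observability, and their Lyapunov characterizations", *Systems & Control Letters*, 38, 1999, 209–217.

[2] Z. Artstein and A. Vigodner, "Singularly perturbed ordinary differential equations with dynamic limits", *Proc. Roy. Soc. Edinburgh A*, 126, 1996, 541–569.

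[3] S. Bautista, "The geometric Lorenz attractor is a homoclinic class", *Boletín de Matemáticas*, 11, 2004, 69–78.

[4] M. Ben-Or, "Lower bounds for algebraic computation trees", *Proc. 15th ACM STOC*, 1983, 80–86.

[5] L. Bhan, P. Qin, M. Krstic and Y. Shi, "Neural operators for predictor feedback control of nonlinear delay systems", arXiv:2411.18964.

[6] L. Bhan, P. Quawas, M. Krstic and Y. Shi, "Sampling-horizon neural operator predictors for nonlinear control under delayed inputs", arXiv:2603.29119.

[7] V. Brattka and P. Hertling, "Feasible real random access machines", *J. Complexity*, 14, 1998, 490–526.

[8] H. Cartan, "Variétés analytiques réelles et variétés analytiques complexes", *Bull. Soc. Math. France*, 85, 1957, 77–99.

[9] R. J. Elliott and N. J. Kalton, *The Existence of Value in Differential Games*, Mem. Amer. Math. Soc., 126, 1972.

[10] I. Karafyllis, "Stabilization by means of approximate predictors for systems with delayed input", arXiv:0910.3757.

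[11] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold", arXiv:1012.2316.

[12] I. Karafyllis and M. Krstic, "Numerical schemes for nonlinear predictor feedback", *Math. Control Signals Systems*, 26, 2014, 519–546; arXiv:1211.1121.

[13] I. Karafyllis, M. Krstic, T. Ahmed-Ali and F. Lamnabhi-Lagarrigue, "Global stabilization of nonlinear delay systems with a compact absorbing set", arXiv:1306.3252.

[14] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems", *IEEE Trans. Automat. Control*, 55, 2010, 287–303.

[15] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization", *IEEE Trans. Automat. Control*, 49, 2004, 1585–1597.

[16] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, 1982.

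[17] A. Pouly and D. S. Graça, "Computational complexity of solving polynomial differential equations over unbounded domains", *Theoret. Comput. Sci.*, 626, 2016, 67–82.

[18] X. Shi, M. O'Connell and S.-J. Chung, "Numerical predictive control for delay compensation", arXiv:2009.14450.

[19] W. Tucker, "A rigorous ODE solver and Smale's 14th problem", *Found. Comput. Math.*, 2, 2002, 53–117.

[20] D. Volkinshtein and R. Meir, "Delayed feedback control requires an internal forward model", arXiv:0909.2540.

[21] Y. Yomdin, "Volume growth and entropy", *Israel J. Math.*, 57, 1987, 285–300.

## Appendix

**Proof of Lemma 2.2:** Fix $p\in\Gamma_j$. Let $P$ be twice the period of $\Gamma_j$, and put $\Psi=\varphi_P$. The matrix $D\Psi(p)$ has a simple eigenvalue $\lambda>1$ with a real eigenvector $\mathbf e$. Its other eigenvalues have modulus at most $1$. Choose a norm on $\mathbb C^n$ in which its operator norm is $\lambda$.

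*A preliminary estimate.* Let $b_i=\Psi^i(b_0)$ be a real orbit in $Y$ converging exponentially to $p$. There are $c_0,C>0$, depending on this orbit, such that for every $N$ and every complex $\xi$ with $|\xi|\le c_0\lambda^{-N}$,

$$|\Psi^i(b_0+\xi)-b_i|\le C\lambda^i|\xi|,\qquad 0\le i\le N. \tag{A.1}$$

Indeed, as long as the differences $\xi_i=\Psi^i(b_0+\xi)-b_i$ are small,

$$|\xi_{i+1}|\le\lambda\big(1+C|b_i-p|+C|\xi_i|\big)|\xi_i|.$$

The series $\sum|b_i-p|$ converges. For small $c_0$, induction gives both (A.1) and $\sum_{i\le N}|\xi_i|\le1$. After decreasing $c_0$, the intervening trajectories lie in a compact subset of $\Omega$. Cauchy's estimates also show that $\Psi^N$ has Lipschitz constant at most $C\lambda^N$ on this ball, and that

$$|\Psi^N(b_0+\xi)-b_N-D\Psi^N(b_0)\xi|\le C(\lambda^N|\xi|)^2. \tag{A.2}$$

*The discs $\Lambda_j$.* Apply these estimates to the constant orbit $p$, and scale $\mathbf e$ so that $|\mathbf e|\le c_0/4$ for that orbit. The maps

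$$L_m(\theta)=\Psi^m(p+\lambda^{-m}\theta\mathbf e),\qquad|\theta|\le2,$$

satisfy $L_{m+1}-L_m=O(\lambda^{-m})$. Their limit $\Lambda_j$ is holomorphic, with $\Lambda_j'(0)=\mathbf e$ and $\Psi(\Lambda_j(\theta/\lambda))=\Lambda_j(\theta)$. For real $\theta$, it parametrizes the local strong unstable curve of $p$. We take $\mathbf e$ short enough that $\Lambda_j([-1,1])$ lies in the interior of $Y$.

*Convergence to $\Lambda_j$.* Let $\psi$ be a real analytic curve transversal to $W^s(\Gamma_j)$ at $b_0=\psi(0)\in Y$. Suppose that $b_0$ lies on the strong stable manifold of $p$.

The matrices $\lambda^{-1}D\Psi(b_i)$ are a summable perturbation of $\lambda^{-1}D\Psi(p)$. The latter has norm $1$, and its powers converge to the spectral projection onto $\mathbb R\mathbf e$. Products starting at a late index are therefore uniformly close to these powers. It follows that $\lambda^{-N}D\Psi^N(b_0)$ converges to a linear map with range in $\mathbb R\mathbf e$. The limit is non-zero, because each finite product is invertible.

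Tangent vectors to $W^s(\Gamma_j)$ have bounded iterates. Their hyperplane is thus the kernel of the limit. By transversality,

$$\lambda^{-N}D\Psi^N(b_0)\psi'(0)\to\beta\mathbf e,\qquad\beta\ne0.$$

For fixed large $m$, (A.2) gives

$$\Psi^{N-m}\big(\psi(\lambda^{-N}\theta/\beta)\big)=p+\lambda^{-m}\theta\mathbf e+O(\lambda^{-2m})+o(1)\qquad(N\to\infty),$$

uniformly on $\overline{\mathbb D}$, with an $O$-constant independent of $m$. Apply $\Psi^m$ and use its Lipschitz bound near $p$. Letting first $N$ and then $m$ tend to infinity, we obtain

$$\Psi^N\big(\psi(\lambda^{-N}\theta/\beta)\big)\to\Lambda_j(\theta)\quad\text{uniformly on }\overline{\mathbb D}. \tag{A.3}$$

For fixed large $m$, apply (A.1) along $(b_i)$ for the first $N-m$ iterates and along $p$ for the last $m$. The trajectories stay in a compact subset of $\Omega$, and the sum of the distances of the iterates from $p$ is bounded independently of $N$. Their time averages of $h$ consequently converge to $d_j$.

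*Two zooms.* By (H3), some orbit in $W^u(\Gamma_i)\setminus\Gamma_i$ consists of transversal intersections with $W^s(\Gamma_j)$. It meets $\Lambda_i((-1/4,1/4))$ at infinitely many parameter values. Fix two of them. The field $X$ is tangent to both manifolds, so the curve $\Lambda_i$ is transversal to $W^s(\Gamma_j)$ there.

For small $\eta$, every disc $y$ with $\|y-\Lambda_i\|\le\eta$ has $y((-1,1))\subset Y$. By Cauchy's estimate and the implicit function theorem, it also has two distinct transversal crossings at parameters in $(-1/2,1/2)$. One value of $\eta$ serves all pairs $i,j$.

At either crossing $\theta_*$, choose $\sigma_0\ge0$ so that $\varphi_{\sigma_0}(y(\theta_*))$ lies on the strong stable manifold of $p$. Apply (A.3) to $\psi(\theta)=\varphi_{\sigma_0}(y(\theta_*+\theta))$. For large $N$, the choices

$$\ell(\theta)=\theta_*+\lambda^{-N}\theta/\beta,\qquad S=\sigma_0+NP$$

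give two zooms with disjoint images which satisfy (2.2) strictly.

*Uniformity.* The same choices work for all discs sufficiently close to $y$ on $\frac12\overline{\mathbb D}$, with trajectories in a common compact subset of $\Omega$. By Montel's theorem, the discs with $\|y-\Lambda_i\|\le\eta$ form a compact set for locally uniform convergence. A finite subcover supplies $S_0$ and $\Omega_0$. ◁

**Proof of Lemma 2.3:** Put $E=\ln(M/\delta)\ge1$. Functions bounded by $\delta$ on $\frac12\mathbb D$ need no attention. Let $a$ be any of the others, and choose $\theta_0\in\frac12\mathbb D$ with $|a(\theta_0)|>\delta$.

Write $a=Q\tilde a$, where $Q$ is the finite Blaschke product of the zeros of $a$ in $|\theta|\le3/4$. The maximum principle gives $|\tilde a|\le M$. Each factor of $Q$ has modulus at most $10/11$ at $\theta_0$, so there are at most $11E$ such zeros.

The function $\ln(M/|\tilde a|)$ is non-negative and harmonic on $\frac34\mathbb D$, and it is at most $E$ at $\theta_0$. By Harnack's inequality, its gradient is at most $CE$ on $\frac12\mathbb D$. Hence

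$$\Big|\frac{a'(\theta)}{a(\theta)}\Big|\le CE+\sum_{Q(z)=0}\frac1{|\theta-z|},\qquad|\theta|<\tfrac12, \tag{A.4}$$

where zeros are counted with multiplicity.

If $2^m>11NE$, one of the disjoint subdiscs at depth $m$ contains none of these zeros, for any of the functions. Let $r$ be its radius. Any descendant at depth $2m$ has radius at most $8^{-m}r$ and distance at least $r/2$ from all the zeros. There, (A.4) gives

$$\operatorname{osc}(\log a)\le CE8^{-m}\le\tfrac14,$$

provided that $C_0$ is large enough. ◁

**Proof of Lemma 2.4:** Subtract the two integral equations and write

$$F(w)d-F(\bar w)\bar d=F(w)(d-\bar d)+\big(F(w)-F(\bar w)\big)\bar d.$$

The maps $G$ and $F$ are Lipschitz on $K\times U$ and $K$, respectively. Gronwall's inequality gives the first estimate. The function $t\mapsto F(w(t))$ is bounded and uniformly Lipschitz, so integration by parts gives the second. ◁
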